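# Moral hazard in the small: a general solution for small additive noise, and when it is linear

Claude

*Autonomous unpublished manuscript*

**Abstract**

We solve the static moral hazard problem in the limit of small additive noise, keeping every incentive constraint. The principal is risk neutral. The agent is risk averse, has separable utility and is protected by a minimum wage. Any number of tasks and signals is allowed. We assume a unique, interior, nondegenerate first best, and noise with finite variance and likelihood ratios that are smooth in mean square. Rescaled optimal contracts converge to a shape determined by the noise law and the marginal value of effort alone. We characterize exactly when this shape is linear. With one productive task and one signal, it is linear if and only if the noise is infinitely divisible with no upward jumps. In that scalar model, the first-order approach fails at all small noise levels for every symmetric infinitely divisible law in our class except the normal. If the first two derivatives of the density are bounded relative to the density, no fixed number of no-jump constraints recovers even the leading term of the agency cost. Logistic noise therefore gives a counterexample to the tightness theorem of Ke and Ryan (2015).

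**Key Words:** Principal-agent, Moral hazard, Linear contracts, No-jump constraints, Infinite divisibility

**JEL Code:** D82, D86

## 1 Introduction

What does an optimal contract look like when the first-order approach cannot be trusted? The question goes back to Mirrlees (1999), first circulated in 1975. Rogerson (1985) and Jewitt (1988) give conditions under which it does not arise. Mirrlees, and later Araujo and Moreira (2001), supplement the agent's first-order condition with *no-jump constraints* against distant actions. Ke and Ryan (2015) argue that under the monotone likelihood ratio property (MLRP) one well-chosen no-jump constraint is enough.

This paper answers the question when performance is measured with small additive noise. It is the regime in which Pratt (1964) priced risk, and as there, attitudes to risk reduce to a single coefficient. One might expect distant deviations to become irrelevant too. They do not. On the scale of the noise the cost of effort is linear, so its curvature no longer deters anything.

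We prove three results, under the assumptions of Section 2.

**The solution.** Let $\sigma$ be the scale of the noise and $r$ the agent's absolute risk aversion at the first-best wage. The agency cost is $\frac r2\mathcal V\sigma^2+o(\sigma^2)$. Here $\mathcal V$ is the least variance of an estimator of the value of effort that is unbiased at the target action and is never biased upward. Rescaled optimal contracts converge to that estimator (Theorem 1). Neither MLRP nor convex costs are needed, and there may be many tasks and signals.

**Linearity.** The limit contract is linear exactly when the noise is the sum of two independent parts (Theorem 2). One is filtered out by the performance index. The other is an infinitely divisible shock to the action, none of whose jumps raises the index. With one productive task and one signal, normal fluctuations and Poisson losses lead to linear pay, and Poisson windfalls rule it out.

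**The limits of existing methods.** In the scalar model we give an exact test for whether the first-order condition suffices in the limit problem. Among symmetric infinitely divisible laws only the normal passes, while the variance formula for linear contracts is always right to within a factor of two. For a class that includes logistic noise and Student noise with finite variance, the limit contract caps rewards but not penalties. For that class, the number of no-jump constraints required tends to infinity as the noise vanishes (Theorem 3).

The closest work on contracts takes other limits. Chade and Swinkels (2020) and Azevedo and Wolff (2026) fix the noise and raise the reservation utility, and the latter show that the first-order approach then holds broadly. We fix the reservation utility and reach a different conclusion. Frick, Iijima and Ishii (2023) study precise monitoring with finitely many actions. Renner and Schmedders (2015) dispense with the first-order approach numerically, by polynomial optimization.

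Known foundations for linear pay add something to the static model. Examples are dynamic control of a Brownian motion (Holmström and Milgrom (1987)), an uncertain technology (Carroll (2015), Zuo (2026)) and risk taking (Barron, Georgiadis and Swinkels (2020)). Edmans and Gabaix (2011) obtain linearity in utility units by letting the agent see the noise before acting. Theorem 2 is asymptotic, but it leaves the static model unchanged and its condition is both necessary and sufficient.

Our limit problem is a one-sided version of the minimum-variance problem of Barankin (1949) and Stein (1950). Le Cam (n.d.) studies the general problem of estimators whose expectations lie in a prescribed class. We know of no earlier version of Theorem 2 in that literature.

Section 2 sets out the model and the existing approaches. Section 3 gives the solution, Section 4 characterizes linearity, and Section 5 returns to the existing approaches. Longer technical proofs are in Appendix A.

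## 2 Model and existing approaches

### 2.1 Principal-agent model

The agent privately chooses $a$ from a compact set $\mathbb A\subset\mathbb R^d$. We regard $\mathbb R^d$ as a subspace of $\mathbb R^K$. The principal observes

$$X=a+\sigma\varepsilon\in\mathbb R^K,$$

where $\varepsilon$ has density $f$. A change of coordinates brings any signal $Ha+\sigma\varepsilon$, with $H$ an injective matrix, into this form.

A contract is a Borel function $w:\mathbb R^K\to[\underline w,\infty)$. The payoffs of the principal and the agent are

$$V(w,a)=B(a)-\mathbb E\,w(a+\sigma\varepsilon),\qquad U(w,a)=\mathbb E\,u(w(a+\sigma\varepsilon))-c(a).$$

The functions $B$ and $c$ are continuous. The utility $u$ is continuous on $[\underline w,\infty)$ and $C^2$ on its interior, with $u'>0$ and $u''<0$. The principal solves

$$\sup_{w,a}\ \{V(w,a):\ U(w,a)\ge\underline U,\ \ U(w,a)\ge U(w,\hat a)\text{ for all }\hat a\in\mathbb A\}.\tag{P}$$

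Put $\underline u=u(\underline w)$. Every feasible pair gives the agent at least

$$b=\max\{\underline U,\ \underline u-\min_{\mathbb A}c\}.$$

Let $k=u^{-1}$, with $k=+\infty$ above the range of $u$. The first-best profit from action $a$, when the agent receives $b$, is $\Pi(a)=B(a)-k(b+c(a))$.

**Assumption 1.** $\Pi$ has a unique maximizer $a^\circ$, which is interior to $\mathbb A$. The wage $w^\circ=k(b+c(a^\circ))$ is finite and exceeds $\underline w$. The functions $B$ and $c$ are $C^2$ near $a^\circ$, the Hessian of $\Pi$ at $a^\circ$ is negative definite, and $\beta=\nabla B(a^\circ)\ne0$.

**Assumption 2.** The density $f$ is positive, $\mathbb E\varepsilon=0$ and $\mathbb E|\varepsilon|^2<\infty$. With $L_t(z)=f(z-t)/f(z)$, the map $t\mapsto L_t$ is $C^2$ from $\mathbb R^d$ into $L^2(f)$.

Both assumptions are maintained, except where Example 2 says otherwise. By dominated convergence, the condition on $L_t$ holds if $f$ is $C^2$ with $\nabla f/f$ and $\nabla^2f/f$ bounded. It also holds if $\varepsilon$ has an independent nondegenerate normal component, since $L_t$ is then a conditional expectation of a normal likelihood ratio.

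**Terminology and notation.** We write $\mathrm{val}(\cdot)$ for the value of a problem and call $\Pi(a^\circ)-\mathrm{val}(\mathrm P)$ the *agency cost*. Set

$$y^\circ=u(w^\circ),\qquad m=u'(w^\circ),\qquad r=-u''(w^\circ)/u'(w^\circ).$$

Then $\nabla c(a^\circ)=m\beta$ and $m^2k''(y^\circ)=r$. The norm and inner product of $L^2=L^2(f)$ are $\|\cdot\|$ and $\langle\cdot,\cdot\rangle$. We write $E_tg=\mathbb E\,g(t+\varepsilon)$, which equals $\langle g,L_t\rangle$ for $g\in L^2$. A function has *linear growth* if $|g(z)|\le C(1+|z|)$. Constants $C$ may change from line to line.

### 2.2 Existing approaches

Take $d=K=1$. The first-order approach, (FOA), replaces the incentive constraints in (P) by the agent's first-order condition. Ke and Ryan (2015) propose the *sandwich relaxation*

$$\sup_a\ \inf_{\hat a}\ \sup_w\ \{V(w,a):U(w,a)\ge b',\ U(w,a)\ge U(w,\hat a)\}.\tag{SAND$|b'$}$$

They call $b'$ *tight at optimality* if it is the agent's highest utility among optimal solutions of (P). Their Theorem 1 asserts that, for such $b'$ and under MLRP, this relaxation has the same value as (P). Our statements about that theorem concern the April 2015 version. We make no claim about the hypotheses of the published articles, Ke and Ryan (2018a, 2018b).

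We shall test a stronger relaxation, in the spirit of Mirrlees. It keeps $n$ freely chosen no-jump constraints, together with all constraints within $T$ noise units of the target:

$$\sup_a\ \inf_{\hat a_1,\dots,\hat a_n\in\mathbb A}\ \sup_w\ \{V(w,a):U(w,a)\ge b',\ U(w,a)\ge U(w,\hat a)\text{ for all }\hat a\in\mathcal N\},\tag{REL$|n,T,b'$}$$

where $\mathcal N=\{\hat a_1,\dots,\hat a_n\}\cup\{\hat a\in\mathbb A:|\hat a-a|\le T\sigma\}$. For $n\ge1$ its value is at most $\mathrm{val}(\mathrm{SAND}|b')$.

**Example 1.** Let $\mathbb A=[0,1]$, $B(a)=a$, $c(a)=a^2/2$, $u(w)=\log(1+w)$, $\underline w=0$ and $\underline U\ge0$. Let $\varepsilon$ be standard logistic, so that MLRP holds. The function $\Pi(a)=a+1-\exp(\underline U+a^2/2)$ has a negative second derivative and an interior maximum. Both assumptions hold, with $\beta=1$. We show in Section 5 that each of the three relaxations fails here when $\sigma$ is small. ◀

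## 3 The limit problem

Suppose the principal pays $w^\circ+\sigma g(z)$ when she observes $a^\circ+\sigma z$, where $E_0g=0$. By moving to $a^\circ+\sigma t$, the agent gains about $\sigma m(E_tg-\beta\cdot t)$. His risk premium at $a^\circ$ is about $\frac r2\sigma^2\|g\|^2$. This suggests the problem

$$\mathcal V=\min_{g\in\mathcal K}\|g\|^2,\qquad \mathcal K=\{g\in L^2:\ E_0g=0,\ \ E_tg\le\beta\cdot t\text{ for all }t\in\mathbb R^d\}.\tag{LIM}$$

The set $\mathcal K$ is closed and convex, and it contains $z\mapsto\beta\cdot z$. So (LIM) has a unique solution $g^*$, which we call the *limit contract*. It satisfies

$$\langle g^*,g\rangle\ge\mathcal V\quad\text{for all }g\in\mathcal K.\tag{1}$$

Applying (1) to $g^*+h-E_0h$ gives

$$\langle g^*,h\rangle\ge0\quad\text{whenever }h\in L^2\text{ and }E_th\le E_0h\text{ for all }t.\tag{2}$$

Elements of $\mathcal K$ may violate the minimum wage and may leave the agent indifferent among many actions. The next lemma lets us turn them into actual contracts. Put $\rho(t)=\min\{|t|,|t|^2\}$.

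**Lemma 1.** (i) There is a function $q$ of linear growth with $E_0q=0$ and $E_tq\le-\rho(t)$ for all $t$. (ii) The elements of $\mathcal K$ with linear growth are dense in $\mathcal K$.

**Theorem 1.** Under Assumptions 1 and 2, as $\sigma\to0$,

$$\mathrm{val}(\mathrm P)=\Pi(a^\circ)-\frac r2\,\mathcal V\sigma^2+o(\sigma^2).$$

Moreover, suppose that along a sequence $\sigma\to0$ the pairs $(w_\sigma,a_\sigma)$ are feasible and earn $\mathrm{val}(\mathrm P)-o(\sigma^2)$. Then $a_\sigma=a^\circ+o(\sigma)$, $U(w_\sigma,a_\sigma)=b+o(\sigma^2)$, and

$$\mathbb E\left|\frac{w_\sigma(a_\sigma+\sigma\varepsilon)-w^\circ}{\sigma}-g^*(\varepsilon)\right|\to0.$$

Both proofs are in the appendix. The theorem does not presume that (P) has a maximizer. With one task and $\beta>0$, the limit contract is $\beta$ times a function that depends only on $f$. Preferences, costs and the outside option affect the level and scale of pay but not its shape.

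The limit contract can be computed by finite quadratic programs.

**Proposition 1.** Let $t_1,t_2,\dots$ be dense in $\mathbb R^d$. Let $\delta\in\mathbb R^n_+$ maximize

$$-2\sum_{i\le n}\delta_i\,\beta\cdot t_i-\sum_{i,j\le n}\delta_i\delta_j\,\mathrm{Cov}(L_{t_i},L_{t_j}),$$

and put $g_n=\sum_{i\le n}\delta_i(1-L_{t_i})$. Then $g_n\to g^*$ in $L^2$.

*Proof.* The program is the dual of minimizing $\|g\|^2$ subject to $\langle g,L_{t_i}-1\rangle\le\beta\cdot t_i$ for $i\le n$. These are finitely many consistent linear constraints, so $\delta$ exists and $g_n$ is the minimizer. In particular $\|g_n\|^2\le\mathcal V$. Any weak limit point lies in $\mathcal K$, by continuity of $L_t$, and hence equals $g^*$. The norms then converge, so the convergence is strong. □

Now let $d=K=1$ and $\beta=1$. Write $s=\partial_tL_t|_{t=0}$ for the score and $I=\|s\|^2$ for the Fisher information. Every $g\in\mathcal K$ satisfies the first-order condition $\langle g,s\rangle=1$. Keeping only this condition in (LIM) gives the value $1/I$. Keeping only the constraint at one $t<0$ gives $t^2/\mathrm{Var}\,L_t$. Hence

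$$\frac1I\ \le\ \sup_{t<0}\frac{t^2}{\mathrm{Var}\,L_t}\ \le\ \mathcal V\ \le\ \mathrm{Var}\,\varepsilon.\tag{3}$$

Applied to (LIM), the first-order approach is thus the Cramér–Rao bound. The sandwich relaxation is the bound of Hammersley (1950) and Chapman and Robbins (1951), restricted to downward shifts. The last term in (3) is the cost of the linear contract.

**Example 2.** Let $f(z)=e^{-|z|}/2$ and $\beta=1$. We claim that the solution of (LIM) is

$$g_0(z)=\begin{cases}z,&z<0,\\ 1,&z\ge0.\end{cases}$$

This is a fixed bonus for meeting the target and a linear penalty for missing it. Direct integration gives $E_tg_0=t$ for $t\le0$ and $E_tg_0=1-e^{-t}$ for $t>0$. So $g_0\in\mathcal K$, and every downward constraint binds. It also gives

$$g_0(z)=\tfrac12\,\mathrm{sign}(z)+\int_{-\infty}^0(1-L_t(z))\,e^t\,dt.$$

The score is $\mathrm{sign}(z)$. Hence every $g\in\mathcal K$ has $\langle g,g_0\rangle\ge\frac12+\int_{-\infty}^0|t|e^t\,dt=\frac32=\|g_0\|^2$, which proves the claim. Since $\mathrm{Var}\,L_t=\frac23e^{|t|}+\frac13e^{-2|t|}-1$, the four terms in (3) are $1$, about $1.17$, $1.5$ and $2$.

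Here $L_t$ is bounded for each $t$ but is not $C^2$ in $t$. The proof of Theorem 1 uses smoothness only to approximate $g^*$ by elements of $\mathcal K$ with linear growth. As $g_0$ has linear growth, the theorem holds in this example too. ◀

## 4 Linear contracts

An infinitely divisible random vector is the sum of a normal vector and independent compensated Poisson jumps. Its Lévy measure $\nu$ gives the intensity of jumps of each size (Sato (1999)).

A linear function $\ell\cdot z$ belongs to $\mathcal K$ exactly when $\ell\cdot t=\beta\cdot t$ for all $t\in\mathbb R^d$. We call such an $\ell\in\mathbb R^K$ an *index*.

**Theorem 2.** Under Assumptions 1 and 2, let $\ell$ be an index. Then $g^*(z)=\ell\cdot z$ if and only if $\varepsilon$ has the law of $J+R$, where $J$ and $R$ are independent with mean zero and

1. $J$ is infinitely divisible with values in $\mathbb R^d$, and its Lévy measure gives no mass to $\{t:\beta\cdot t>0\}$;
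2. $\ell\cdot R=0$ almost surely.

In particular, if $d=K=1$ and $\beta>0$, the limit contract is linear if and only if $\varepsilon$ is infinitely divisible with no upward jumps.

Suppose no index satisfies the condition. By Theorem 1, contracts that are affine on a fixed neighborhood of $a^\circ$ then raise the agency cost by at least a fixed proportion for all small $\sigma$.

The intuition is as follows. A linear contract makes every constraint in (LIM) bind, so every constraint may carry a multiplier. A random jump $t$ in the noise looks exactly like a deviation $t$ by the agent, and it contributes $-(\beta\cdot t)\,\nu(dt)$ to the multiplier on that deviation. Multipliers must be nonnegative, so only harmful jumps are allowed. The harder part of the theorem is that the existence of multipliers forces the noise to be built from such jumps and a normal part.

### 4.1 Sufficiency

The next proof uses a standard covariance identity for infinitely divisible laws; see Houdré, Pérez-Abreu and Surgailis (1998).

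**Lemma 2.** Suppose $\varepsilon=J+R$ with $J$ and $R$ independent and of mean zero. Let $J\in\mathbb R^d$ be infinitely divisible, with normal covariance $\Sigma$ and Lévy measure $\nu$. Then

$$\mathcal V\ \ge\ \beta^\top\Sigma\beta+\int_{\beta\cdot t<0}(\beta\cdot t)^2\,\nu(dt).$$

*Proof.* Fix $g\in\mathcal K$ and let $W$ be the normal part of $J$. Shifting the mean of $W$ gives

$$E_{\theta\Sigma\beta}\,g=\mathbb E\big[g(\varepsilon)\exp(\theta\,\beta\cdot W-\tfrac12\theta^2\beta^\top\Sigma\beta)\big].$$

The left side is at most $\theta\beta^\top\Sigma\beta$, with equality at $\theta=0$. Differentiating there yields

$$\mathbb E[g(\varepsilon)\,\beta\cdot W]=\beta^\top\Sigma\beta.\tag{4}$$

For a Borel set $F$ bounded away from the origin, let $J_F$ be the compensated sum of the jumps in $F$. The Mecke formula for Poisson processes, together with $E_0g=0$, gives

$$\mathbb E[g(\varepsilon)\,\beta\cdot J_F]=\int_F(\beta\cdot t)\,E_tg\ \nu(dt).\tag{5}$$

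Take $F=\{|t|>\eta,\ \beta\cdot t<0\}$. The right side of (5) is then at least $\int_F(\beta\cdot t)^2\,d\nu$. So $N=\beta\cdot(W+J_F)$ satisfies $\mathbb E[g(\varepsilon)N]\ge\mathbb EN^2$, and Cauchy–Schwarz gives $\|g\|^2\ge\mathbb EN^2$. Let $\eta\to0$. □

Under conditions 1 and 2 of Theorem 2, this bound equals $\mathrm{Var}(\ell\cdot\varepsilon)$. Hence $g^*(z)=\ell\cdot z$.

### 4.2 Necessity

Suppose $g^*(z)=\ell\cdot z$. Put $Y=\ell\cdot\varepsilon$ and $v=\mathrm{Var}\,Y>0$. We tilt the noise toward high values of $Y$ and show that each tilt removes an infinitely divisible summand.

*Step 1: the tilts exist.* For $y>0$ let $\Gamma(y)=\mathbb E(Y-y)^+$ and

$$h(z)=\Pr(Y>y)\,\ell\cdot z-(\ell\cdot z-y)^+.$$

The function $t\mapsto E_th$ is concave with zero gradient at $0$, so (2) applies. It gives

$$y\,\Gamma(y)\le\mathbb E[Y(Y-y)^+]\le v\Pr(Y>y)=-v\,\Gamma'(y).$$

Thus $\Gamma(y)\le\Gamma(0)e^{-y^2/2v}$, and $M(\lambda)=\mathbb Ee^{\lambda Y}$ is finite for all $\lambda\ge0$. (Goldstein and Işlak (2014) derive concentration from a similar covariance inequality.)

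Let $e_\lambda(z)=e^{\lambda\ell\cdot z}/M(\lambda)$. Let $P_\lambda$ be the law with density $e_\lambda f$, and $\varphi_\lambda$ its characteristic function.

*Step 2: for $0\le\lambda_0<\lambda_1$ there is an infinitely divisible law $Q$ on $\mathbb R^d$ with*

$$P_{\lambda_0}=P_{\lambda_1}*Q.\tag{6}$$

By (2) and the bipolar theorem, $Y$ lies in the closed convex cone generated by the functions $1-L_t$. So there are finitely supported positive measures $\delta_n$ on $\mathbb R^d$ such that $Y_n=\int(1-L_t)\,\delta_n(dt)\to Y$ in $L^2$.

Fix $\xi\in\mathbb R^K$ and put $h_\lambda(z)=e_\lambda(z)\,(e^{i\xi\cdot z}-\varphi_\lambda(\xi))$. Then

$$\partial_\lambda\varphi_\lambda(\xi)=\mathbb E[Yh_\lambda(\varepsilon)],\qquad E_th_\lambda=\varphi_\lambda(\xi)\,e^{\lambda\beta\cdot t}(e^{i\xi\cdot t}-1).$$

Set $\psi_{n,\lambda}=\int e^{\lambda\beta\cdot t}(e^{i\xi\cdot t}-1)\,\delta_n(dt)$. We have $\mathbb E[Y_nh_\lambda]=-\varphi_\lambda\psi_{n,\lambda}$, and therefore

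$$|\partial_\lambda\varphi_\lambda+\varphi_\lambda\psi_{n,\lambda}|\le2\,\|Y-Y_n\|\,\|e_\lambda\|\to0$$

uniformly on $[\lambda_0,\lambda_1]$.

As a function of $\xi$, the factor $\chi_{n,\lambda}=\exp\int_{\lambda_0}^\lambda\psi_{n,x}\,dx$ is the characteristic function of a compound Poisson law on $\mathbb R^d$. In particular $|\chi_{n,\lambda}|\le1$. Integrating $\partial_\lambda(\varphi_\lambda\chi_{n,\lambda})$ now shows that $\varphi_{\lambda_1}\chi_{n,\lambda_1}\to\varphi_{\lambda_0}$ pointwise.

So $P_{\lambda_1}*Q_n$ converges weakly to $P_{\lambda_0}$ for some compound Poisson laws $Q_n$ on $\mathbb R^d$. This makes $(Q_n)$ tight. Any limit point is infinitely divisible and satisfies (6).

*Step 3: the limit of large tilts.* By (6), each $P_\lambda$ has a finite covariance matrix $\Sigma_\lambda$, and these matrices decrease to a limit $\Sigma_\infty$. Consequently

$$(\log M)''(\lambda)=\ell^\top\Sigma_\lambda\ell\le v.\tag{7}$$

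The mean $\mu_\lambda$ of $P_\lambda$ has derivative $\Sigma_\lambda\ell$, and by (6) its increments lie in $\mathbb R^d$. So for each $x>0$, as $\lambda\to\infty$,

$$\mu_{\lambda+x}-\mu_\lambda\to x\gamma,\qquad\text{where }\gamma=\Sigma_\infty\ell\in\mathbb R^d.$$

Let $Z_\lambda$ have law $P_\lambda$ recentered at zero. By (6), $\varepsilon$ is distributed as an independent sum $Z_\lambda+J_\lambda$, with $J_\lambda$ centered and infinitely divisible on $\mathbb R^d$. Second moments are bounded. Along a sequence $\lambda_j\to\infty$, both summands therefore converge in law to centered limits. Thus $\varepsilon$ is distributed as an independent sum $Z+J_\infty$, with $J_\infty$ infinitely divisible on $\mathbb R^d$.

Fix $x>0$. By (6), $Z_{\lambda_j}$ is distributed as $Z_{\lambda_j+x}$ plus a centered term whose variance tends to zero. So $Z_{\lambda_j+x}$ also converges in law to $Z$. For bounded continuous $\zeta$, the definition of the tilts gives

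$$\mathbb E[e^{x\ell\cdot Z_\lambda}\zeta(Z_\lambda)]=\mathbb Ee^{x\ell\cdot Z_\lambda}\ \mathbb E\,\zeta(Z_{\lambda+x}+\mu_{\lambda+x}-\mu_\lambda).$$

By (7), $\mathbb Ee^{2x\ell\cdot Z_\lambda}\le e^{2vx^2}$. Uniform integrability lets us pass to the limit:

$$\mathbb E[e^{x\ell\cdot Z}\zeta(Z)]=\mathbb Ee^{x\ell\cdot Z}\ \mathbb E\,\zeta(Z+x\gamma).\tag{8}$$

*Step 4: the decomposition.* Equation (8) says that tilting $Z$ merely translates it. Put $\omega=\ell\cdot\gamma\ge0$. The tilted mean of $\ell\cdot Z$ is $x\omega$, so $\ell\cdot Z$ is normal with variance $\omega$.

If $\omega=0$, take $R=Z$ and $J=J_\infty$. If $\omega>0$, take

$$R=Z-\gamma\,\frac{\ell\cdot Z}{\omega},\qquad J=J_\infty+\gamma\,\frac{\ell\cdot Z}{\omega}.$$

Translating $Z$ by $x\gamma$ leaves $R$ unchanged. So (8) gives $\mathbb E[e^{x\ell\cdot Z}\zeta(R)]=\mathbb Ee^{x\ell\cdot Z}\,\mathbb E\zeta(R)$ for all $x>0$. By uniqueness of Laplace transforms, $R$ is independent of $\ell\cdot Z$.

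In both cases $J$ and $R$ are independent, $\ell\cdot R=0$, and $J$ is infinitely divisible on $\mathbb R^d$. Finally, $\beta\cdot J$ has the law of $Y$. The Lévy–Khintchine formula for exponential moments (Sato (1999), Theorem 25.17) and (7) give

$$\int(e^{\lambda\beta\cdot t}-1-\lambda\beta\cdot t)\,\nu(dt)\le\log M(\lambda)\le\tfrac12v\lambda^2\qquad(\lambda>0).$$

Any mass on $\{\beta\cdot t>0\}$ would make the left side grow exponentially in $\lambda$. This completes the proof of Theorem 2. □

## 5 The existing approaches revisited

In this section $d=K=1$ and $\beta>0$. We choose the unit of money so that $\beta=1$.

### 5.1 The first-order approach

**Proposition 2.** We have $\mathcal V=1/I$ if and only if $E_ts\le It$ for all $t$. If this condition fails, then $\mathrm{val}(\mathrm{FOA})\ge\mathrm{val}(\mathrm P)+\kappa\sigma^2$ for some $\kappa>0$ and all small $\sigma$.

*Proof.* The unique minimizer of $\|g\|^2$ subject to $\langle g,s\rangle=1$ is $s/I$. The stated condition says that it lies in $\mathcal K$.

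If it does not, choose a bounded $G$ with $E_0G=0$, $\langle G,s\rangle=1$ and $\|G\|^2<\mathcal V$. For small $\sigma$, the equation $u(w(a^\circ+\sigma z))=y^\circ+\sigma mG(z)$ defines a contract. It satisfies $U(w,a^\circ)=b$ and $U_a(w,a^\circ)=0$, and earns $\Pi(a^\circ)-\frac r2\|G\|^2\sigma^2+o(\sigma^2)$. Now apply Theorem 1. □

**Corollary 1.** Suppose $\varepsilon$ is symmetric and infinitely divisible.

(i) $\frac12\mathrm{Var}\,\varepsilon\le\mathcal V\le\mathrm{Var}\,\varepsilon$, and the constant $\frac12$ cannot be improved.

(ii) Unless $\varepsilon$ is normal, the first-order approach is invalid for all small $\sigma$.

*Proof.* (i) The bounds follow from Lemma 2, the symmetry of $\nu$ and (3). For sharpness, take $\varepsilon=\lambda W+N-N'$. Here $W$ is standard normal, $N$ and $N'$ are Poisson with mean $\lambda$, and all three are independent. For $\theta\in(0,1)$ put

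$$g(z)=\frac{\min\{z,\theta\}-\mathbb E\min\{\varepsilon,\theta\}}{\Pr(\varepsilon<\theta)}.$$

Then $E_tg$ is concave with value $0$ and slope $1$ at $t=0$, so $g\in\mathcal K$. As $\lambda\to0$ we have $\|g\|^2\le(1+\theta^2)\lambda+o(\lambda)$, while $\mathrm{Var}\,\varepsilon=2\lambda+\lambda^2$. Let $\theta\to0$.

(ii) Suppose $\mathcal V=1/I$. Then $g^*=s/I$ is odd, so $E_tg^*$ is odd in $t$. Being at most $t$, it equals $t$. Use (4) and (5) with $F=\{|t|>\eta\}$ and let $\eta\to0$ to obtain $\mathbb E[\varepsilon g^*(\varepsilon)]=\mathrm{Var}\,\varepsilon$.

Since $\mathbb E[\varepsilon s(\varepsilon)]=1$, it follows that $\mathrm{Var}\,\varepsilon=1/I=\mathcal V$. So $g^*$ is linear. By Theorem 2 there are no upward jumps, and by symmetry there are none at all. Hence non-normal noise has $\mathcal V>1/I$, and Proposition 2 applies. □

### 5.2 No-jump constraints

A bounded score is a common assumption, because it excludes the extreme punishments identified by Mirrlees. The next result shows that a smooth version of this assumption makes arbitrarily distant deviations matter in (LIM).

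**Theorem 3.** In addition to Assumptions 1 and 2, suppose $f$ is $C^2$ with $f'/f$ and $f''/f$ bounded.

(i) The limit contract is bounded above and unbounded below.

(ii) For every $n$, every $T$, and all participation levels $b_\sigma\le b+o(\sigma^2)$,

$$\liminf_{\sigma\to0}\ \frac{\mathrm{val}(\mathrm{REL}|n,T,b_\sigma)-\mathrm{val}(\mathrm P)}{\sigma^2}>0.$$

*Proof.* For each $T\ge1$ there is $C_T$ with $|\partial_t^jL_t(z)|\le C_T$ for $j\le2$, $|t|\le T$ and all $z$. Let $p\ge0$ be any bounded function with $E_0p=1$, and put $\tilde p(z)=p(z)-1-\langle p,s\rangle z$. Since $E_tp=\langle p,L_t\rangle$, we have

$$|\langle p,s\rangle|\le C_1,\qquad|E_t\tilde p|\le C_Tt^2\ \text{ for }|t|\le T,\qquad E_t\tilde p\ge-1-C_1|t|\ \text{ for all }t.\tag{9}$$

The constants do not depend on $p$.

(i) By (9) and Lemma 1, inequality (2) applies to $h=-\tilde p+(1+C_1)q$. It gives $\langle g^*,p\rangle\le C$ for all such $p$, so $g^*\le C$ almost everywhere. On the other hand, $E_tg^*\le t$ for all $t$, so $g^*$ is unbounded below.

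(ii) Fix $T\ge1$. Take $p=L_\tau$ and $h=\tilde p+T(1+C_T)q$. By (9), $E_th\le-t^2$ for $|t|\le T$. Also

$$\langle g^*,h\rangle\le E_\tau g^*+C\le\tau+C,$$

with $C$ independent of $\tau$. Choose $\tau$ to make this negative. Then $\|g^*+\theta h\|^2<\mathcal V$ for some $\theta>0$. By Lemma 1 we may replace $g^*$ with a nearby element of $\mathcal K$ of linear growth. For every $T\ge1$ we thus obtain $\theta>0$ and a function $G$ of linear growth with

$$E_0G=0,\qquad E_tG\le t-\theta t^2\ \text{ for }|t|\le T,\qquad\|G\|^2<\mathcal V.\tag{10}$$

Appendix A.3 turns $G$ into a contract for (REL). □

The reason finitely many constraints fail is simple. Measured in noise units, and along a subsequence, each of $n$ deviations either stays bounded or escapes to infinity. The bounded ones leave room for the saving in (10). The others can be deterred at negligible cost.

**Example 3 (Example 1 continued).** We first check that a tight bound exists. For fixed $\sigma$, the likelihood ratios relative to $a=0$ are bounded above and away from zero, and are continuous in $a$ uniformly in $x$. Utility profiles $y=u(w)\ge0$ with bounded expected wage $\mathbb E(e^y-1)$ are bounded in mean square. On such a set, under weak convergence of $y$ and convergence of $a$, the payoff $U$ is continuous and $V$ is upper semicontinuous. So (P) has optimal solutions, and the agent's utility attains a maximum $b_\sigma$ over them.

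This $b_\sigma$ is tight at optimality, and $b_\sigma=b+o(\sigma^2)$ by Theorem 1. Theorem 3 gives

$$\mathrm{val}(\mathrm{SAND}|b_\sigma)>\mathrm{val}(\mathrm P)\quad\text{for all small }\sigma.$$

This contradicts Theorem 1 of Ke and Ryan (2015), in a model with MLRP, logarithmic utility and quadratic cost. No fixed number of further constraints closes the gap. The score is bounded, so the first-order approach also fails, by Proposition 2. ◀

### 5.3 Monotonicity

Grossman and Hart (1983) showed, with finitely many outputs, that MLRP does not make optimal pay increasing. The limit problem shows that this can happen with smooth symmetric noise, for all preferences satisfying Assumption 1.

**Example 4.** Let $f(z)\propto e^{-z^4}$. This density is log-concave, so MLRP holds. Assumption 2 holds by dominated convergence, because $\log L_t$ is cubic in $z$. Here $s=4z^3$ and $E_ts=It+4t^3$, so $\mathcal V>1/I$.

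For $\lambda>0$ let $e_\lambda(z)=e^{\lambda z}/\mathbb Ee^{\lambda\varepsilon}$, $\theta=24/(I\lambda^2)$ and

$$g=\frac sI+\theta\Big(z-\frac{e_\lambda-1}\lambda\Big).$$

Then $E_tg=t+4t^3/I-\theta(e^{\lambda t}-1-\lambda t)/\lambda\le t$, so $g\in\mathcal K$. By (1),

$$\frac\theta\lambda\langle g^*,e_\lambda\rangle\le\frac1I-\mathcal V+\theta\langle g^*,z\rangle,$$

and the right side is negative for large $\lambda$. A nondecreasing $g^*$ would have nonnegative covariance with $e_\lambda$. So $g^*$ is not nondecreasing. By Theorem 1, no nondecreasing contract is optimal when $\sigma$ is small. ◀

## 6 Conclusion

Under Assumptions 1 and 2, moral hazard with small additive noise reduces to a single minimum-variance problem. Its solution gives the leading term of the agency cost and the limiting shape of pay, whether or not the first-order approach is valid. In the scalar model that shape is linear exactly when the noise is infinitely divisible and has no favorable jumps. These results do not solve the problem at an arbitrary fixed noise level. They do show that an exact method valid at all noise levels cannot rest on a bounded number of no-jump constraints, even under MLRP.

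## References

A. Araujo and H. Moreira. A general Lagrangian approach for non-concave moral hazard problems. *Journal of Mathematical Economics*, 35:17–39, 2001.

E.M. Azevedo and I. Wolff. Broad validity of the first-order approach in moral hazard. arXiv:2506.18873, version of September 2026.

E.W. Barankin. Locally best unbiased estimates. *Annals of Mathematical Statistics*, 20:477–501, 1949.

D. Barron, G. Georgiadis, and J. Swinkels. Optimal contracts with a risk-taking agent. *Theoretical Economics*, 15:715–761, 2020.

G. Carroll. Robustness and linear contracts. *American Economic Review*, 105:536–563, 2015.

H. Chade and J. Swinkels. The moral hazard problem with high stakes. *Journal of Economic Theory*, 187, 2020.

D.G. Chapman and H. Robbins. Minimum variance estimation without regularity assumptions. *Annals of Mathematical Statistics*, 22:581–586, 1951.

A. Edmans and X. Gabaix. Tractability in incentive contracting. *Review of Financial Studies*, 24:2865–2894, 2011.

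M. Frick, R. Iijima, and Y. Ishii. Monitoring with rich data. Working paper, 2023.

L. Goldstein and Ü. Işlak. Concentration inequalities via zero bias couplings. *Statistics & Probability Letters*, 86:17–23, 2014.

S.J. Grossman and O.D. Hart. An analysis of the principal-agent problem. *Econometrica*, 51:7–45, 1983.

J.M. Hammersley. On estimating restricted parameters. *Journal of the Royal Statistical Society B*, 12:192–240, 1950.

B. Holmström and P. Milgrom. Aggregation and linearity in the provision of intertemporal incentives. *Econometrica*, 55:303–328, 1987.

C. Houdré, V. Pérez-Abreu, and D. Surgailis. Interpolation, correlation identities, and inequalities for infinitely divisible variables. *Journal of Fourier Analysis and Applications*, 4:651–668, 1998.

R. Ke and C.T. Ryan. A general solution method for moral hazard problems. Working paper, April 30, 2015.

R. Ke and C.T. Ryan. A general solution method for moral hazard problems. *Theoretical Economics*, 13:1425–1481, 2018a.

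R. Ke and C.T. Ryan. Monotonicity of optimal contracts without the first-order approach. *Operations Research*, 66:1101–1118, 2018b.

L. Le Cam. On the variance of estimates with prescribed expectations. Technical report, University of California, Berkeley, n.d.

J.A. Mirrlees. The theory of moral hazard and unobservable behaviour: Part I. *Review of Economic Studies*, 66:3–21, 1999.

J.W. Pratt. Risk aversion in the small and in the large. *Econometrica*, 32:122–136, 1964.

P. Renner and K. Schmedders. A polynomial optimization approach to principal-agent problems. *Econometrica*, 83:729–769, 2015.

W.P. Rogerson. The first-order approach to principal-agent problems. *Econometrica*, 53:1357–1367, 1985.

I. Jewitt. Justifying the first-order approach to principal-agent problems. *Econometrica*, 56:1177–1190, 1988.

K. Sato. *Lévy Processes and Infinitely Divisible Distributions*. Cambridge University Press, 1999.

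C. Stein. Unbiased estimates with minimum variance. *Annals of Mathematical Statistics*, 21:406–415, 1950.

S. Zuo. Distributional robustness of linear contracts. arXiv:2604.24732, 2026.

## A Appendix: Technical proofs

### A.1 Proof of Lemma 1

(i) Let $\phi(z)=\sqrt{1+|z|^2}$ and $\Phi(t)=E_t\phi$. The Hessian of $\Phi$ is continuous and positive definite. So for some $\kappa>0$,

$$\Phi(t)-\Phi(0)-\nabla\Phi(0)\cdot t\ge\kappa|t|^2\qquad(|t|\le1).$$

By convexity the left side is at least $\kappa|t|$ for $|t|\ge1$. Take $q(z)=-[\phi(z)-\Phi(0)-\nabla\Phi(0)\cdot z]/\kappa$.

(ii) Fix $g\in\mathcal K$ and $\theta>0$. With $\Lambda=|\beta|+1$, put

$$G(z)=\max\{\min\{g(z),M\},-N\}-\Lambda(|z|-R)^+.$$

Choose $M$ and $R$ so that $\|G-g\|\le\theta$ for all large $N$. For $|t|\ge M+\Lambda R$, Jensen's inequality gives $E_tG\le M-\Lambda(|t|-R)\le\beta\cdot t$. On the remaining bounded set,

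$$E_tG\le E_tg+\|(g+N)^-\|\,\|L_t\|\le\beta\cdot t+\theta$$

once $N$ is large. Fix such an $N$.

Let $e(t)=E_t(G-g)$. By Assumption 2, $e$ and its first two derivatives are bounded by $C\theta$ on $|t|\le1$, with $C$ depending only on $f$. Put $G_1(z)=G(z)-e(0)-\nabla e(0)\cdot z$. Then $E_0G_1=0$ and

$$E_tG_1\le\beta\cdot t+C'\theta\rho(t),$$

with $C'$ depending only on $f$. For $|t|\le1$ this follows from Taylor's theorem applied to $e$. For $|t|\ge1$ it follows from $E_tG\le\beta\cdot t+\theta$. Hence $G_1+C'\theta q$ lies in $\mathcal K$, has linear growth, and is within $O(\theta)$ of $g$. □

### A.2 Proof of Theorem 1

Write $D(y,\bar y)=k(y)-k(\bar y)-k'(\bar y)(y-\bar y)\ge0$. Take a pair $(w,a)$ with finite expected wage and $U(w,a)\ge b$. Put $Y=u(w(a+\sigma\varepsilon))$ and $\bar y=\mathbb EY=U(w,a)+c(a)$. Then

$$\Pi(a^\circ)-V(w,a)=\big[\Pi(a^\circ)-\Pi(a)\big]+\big[k(\bar y)-k(b+c(a))\big]+\big[\mathbb Ek(Y)-k(\bar y)\big].\tag{11}$$

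All three brackets are nonnegative. The last is at most $\mathbb ED(Y,y^\circ)$, and it equals $\mathbb ED(Y,\bar y)$ when $\bar y>\underline u$. Since $\varepsilon$ has finite variance, for each $\delta>0$,

$$\mathbb E\big[(1+\sigma|\varepsilon|)\,\mathbf 1\{\sigma|\varepsilon|>\delta\}\big]=o(\sigma^2).\tag{12}$$

*Step 1: a nearly optimal contract.* Fix $\eta>0$. By Lemma 1 there are $\kappa>0$ and $g\in\mathcal K$ of linear growth with $\|g\|^2\le\mathcal V+\eta$ and $E_tg\le\beta\cdot t-2\kappa\rho(t)$. Put

$$\tilde y(z)=y^\circ+\eta\sigma^2+\sigma mg(z).$$

Choose $\delta>0$ so small that the following hold for all small $\sigma$:

- on $\{\sigma|z|\le3\delta\}$, the values of $\tilde y$ lie in a fixed compact subset of $(\underline u,\sup u)$;
- for $\sigma|t|\le2\delta$, we have $a^\circ+\sigma t\in\mathbb A$ and $|c(a^\circ+\sigma t)-c(a^\circ)-\sigma m\beta\cdot t|\le\sigma m\kappa\rho(t)$.

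The second is possible because the Taylor remainder is $O(\sigma^2|t|^2)$.

Define $w$ by $u(w(a^\circ+\sigma z))=y(z)$, where $y=\tilde y$ on $\{\sigma|z|\le\delta\}$ and $y=\underline u$ elsewhere. Then $y\le\tilde y$ on $\{\sigma|z|\le3\delta\}$, and $|y-\tilde y|\le C(1+\sigma|z|)$ everywhere. By (12), with uniform error terms,

$$\begin{aligned}
U(w,a^\circ)&=b+\eta\sigma^2+o(\sigma^2),\\
U(w,a^\circ+\sigma t)&\le b+\eta\sigma^2-\sigma m\kappa\rho(t)+o(\sigma^2)&&\text{if }\sigma|t|\le2\delta,\\
U(w,a)&\le\underline u-c(a)+o(\sigma^2)\le b+o(\sigma^2)&&\text{if }|a-a^\circ|>2\delta.
\end{aligned}$$

The contract is bounded, so $U(w,\cdot)$ is continuous and a best response $a^\circ+\sigma t_\sigma$ exists. The three estimates show that $t_\sigma\to0$ and that the agent receives $b+\eta\sigma^2+o(\sigma^2)$. The pair is therefore feasible for small $\sigma$.

The first bracket in (11) is $o(\sigma^2)$ and the second is $\eta\sigma^2/m+o(\sigma^2)$. For the third, $\sigma^{-2}D(y(z),y^\circ)$ is at most $C(1+|z|^2)$ and tends pointwise to $\frac r2g(z)^2$. Also $(1+|z|^2)f(z-t_\sigma)\to(1+|z|^2)f(z)$ in $L^1(dz)$. So the third bracket is at most $\frac r2\|g\|^2\sigma^2+o(\sigma^2)$. Since $\eta$ was arbitrary,

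$$\Pi(a^\circ)-\mathrm{val}(\mathrm P)\le\tfrac r2\mathcal V\sigma^2+o(\sigma^2).\tag{13}$$

*Step 2: compactness.* Let $(w_\sigma,a_\sigma)$ be feasible and within $o(\sigma^2)$ of the optimum. By (13), each bracket in (11) is $O(\sigma^2)$. Hence $a_\sigma\to a^\circ$ and $\bar y\to y^\circ$. Put

$$g_\sigma(z)=\frac{u(w_\sigma(a_\sigma+\sigma z))-\bar y}{\sigma m},\qquad\Delta_\sigma=\sigma^{-2}D(\bar y+\sigma mg_\sigma,\bar y),\qquad N=\sigma^{-1/2}.$$

Then $E_0g_\sigma=0$ and $E_0\Delta_\sigma=O(1)$. For each fixed $t$ and small $\sigma$, incentive compatibility gives

$$E_tg_\sigma\le\frac{c(a_\sigma+\sigma t)-c(a_\sigma)}{\sigma m}\to\beta\cdot t.\tag{14}$$

There is $\kappa_0>0$ such that, for small $\sigma$ and uniformly in $z$:

- $\Delta_\sigma=(\frac r2+o(1))\,g_\sigma^2$ where $|g_\sigma|\le N$, by Taylor's theorem;
- $\Delta_\sigma\ge\kappa_0N|g_\sigma|$ where $|g_\sigma|>N$, by convexity of $D(\cdot,\bar y)$;
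- $\Delta_\sigma\ge\kappa_0g_\sigma^2$ where $g_\sigma<0$, because $k$ is convex, $k''$ is bounded away from zero near $y^\circ$, and $[\underline u,\bar y]$ is bounded.

It follows that $\hat g_\sigma=\min\{g_\sigma,N\}$ and $\tilde g_\sigma=g_\sigma\mathbf 1\{|g_\sigma|\le N\}$ are bounded in $L^2$. Both are within $O(1/N)$ of $g_\sigma$ in $L^1(f)$. Every subsequence therefore has a further subsequence along which they share a weak limit $g$, with $E_0g=0$. Since $L_t\in L^2$ and $\hat g_\sigma\le g_\sigma$, (14) gives $E_tg\le\beta\cdot t$. Thus $g\in\mathcal K$.

*Step 3: conclusion.* Along that subsequence, (11) and (13) give

$$\tfrac r2\mathcal V\ge\limsup E_0\Delta_\sigma\ge\liminf E_0\Delta_\sigma\ge\tfrac r2\liminf\|\tilde g_\sigma\|^2\ge\tfrac r2\|g\|^2\ge\tfrac r2\mathcal V.$$

Equality holds throughout, so $g=g^*$ and (13) is an equality. Since $E_0\Delta_\sigma\ge(\frac r2+o(1))\|\tilde g_\sigma\|^2$, the norms $\|\tilde g_\sigma\|$ converge to $\|g^*\|$. Hence $\tilde g_\sigma\to g^*$ in $L^2$ and $g_\sigma\to g^*$ in $L^1(f)$. The original subsequence was arbitrary, so these conclusions hold along the whole sequence.

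The first two brackets in (11) must then be $o(\sigma^2)$. By Assumption 1, $a_\sigma=a^\circ+o(\sigma)$ and $U(w_\sigma,a_\sigma)=b+o(\sigma^2)$. Thus $\bar y=y^\circ+o(\sigma)$. Finally,

$$w_\sigma(a_\sigma+\sigma z)=k(\bar y)+\sigma mk'(\bar y)\,g_\sigma(z)+\sigma^2\Delta_\sigma(z),$$

where $k(\bar y)=w^\circ+o(\sigma)$ and $mk'(\bar y)\to1$. This gives the stated convergence of wages. □

### A.3 Completion of the proof of Theorem 3(ii)

Suppose the claim fails. Then along a sequence $\sigma\to0$ there are actions $\hat a_i=a^\circ+\sigma t_i^\sigma$, $i\le n$, for which the innermost supremum in (REL) at $a=a^\circ$ is at most $\mathrm{val}(\mathrm P)+o(\sigma^2)$.

Pass to a subsequence along which each $t_i^\sigma$ converges in $[-\infty,\infty]$. Enlarge $T$ so that $T\ge1$ and the bounded sequences lie in $[-T,T]$. Take $G$ and $\theta$ from (10), and note that $\langle G,s\rangle=1$. Choose $R_\sigma\to\infty$ with $\sigma R_\sigma\to0$ and $|t_i^\sigma|\ge2R_\sigma$ for the unbounded sequences.

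Choose $\Lambda>0$ with $|c(a)-c(a^\circ)|\le\frac14m\Lambda|a-a^\circ|$ on $\mathbb A$. Then choose $\delta>0$ with $y^\circ-3m\Lambda\delta>\underline u$. Define

$$G_\sigma(z)=\begin{cases}G(z)+j_\sigma(z),&|z|\le R_\sigma,\\ -\Lambda|z|,&R_\sigma<|z|\le\delta/\sigma,\\ (\underline u-y^\circ)/(\sigma m),&|z|>\delta/\sigma.\end{cases}$$

The correction $j_\sigma$ is chosen as follows. Since $1$ and $s$ are linearly independent, there is a two-dimensional space of bounded, compactly supported functions on which $j\mapsto(E_0j,\langle j,s\rangle)$ is invertible. Fix $\eta>0$ and, for small $\sigma$, take $j_\sigma$ in this space so that

$$E_0G_\sigma=\eta\sigma/m,\qquad\langle G_\sigma,s\rangle=1.$$

Without the correction, $G_\sigma\to G$ in $L^2$ by dominated convergence. So $j_\sigma\to0$. Hence $|G_\sigma|\le C(1+|z|)$, and $G_\sigma\to G$ both pointwise and in $L^2$.

For small $\sigma$, the equation $u(w(a^\circ+\sigma z))=y^\circ+\sigma mG_\sigma(z)$ defines a contract, with $U(w,a^\circ)=b+\eta\sigma^2\ge b_\sigma$. We check each retained deviation $\hat a=a^\circ+\sigma t$.

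*Case 1: $|t|\le T$.* The function $t\mapsto E_t(G_\sigma-G)$ has zero derivative at $0$. Its second derivative tends to zero uniformly on $[-T,T]$. So for small $\sigma$,

$$U(w,\hat a)-U(w,a^\circ)\le\sigma m(-\theta+o(1))\,t^2+C\sigma^2t^2\le0.$$

*Case 2: $2R_\sigma\le|t|\le2\delta/\sigma$.* The event $|\varepsilon|<|t|/2$ has probability tending to one. On it, $R_\sigma<|t+\varepsilon|\le3\delta/\sigma$, and so $G_\sigma(t+\varepsilon)\le-\Lambda|t|/2$. Everywhere, $G_\sigma\le C(1+R_\sigma)\le C|t|$. Hence

$$U(w,\hat a)-U(w,a^\circ)\le\sigma m|t|\big(-\tfrac\Lambda2+\tfrac\Lambda4+o(1)\big)<0.$$

*Case 3: $|t|>2\delta/\sigma$.* By (12), $U(w,\hat a)\le\underline u-c(\hat a)+o(\sigma^2)\le b+o(\sigma^2)<U(w,a^\circ)$.

So $w$ is feasible in the innermost problem. By (11) and dominated convergence, as in Step 1 of Appendix A.2,

$$V(w,a^\circ)\ge\Pi(a^\circ)-\Big(\frac\eta m+\frac r2\|G\|^2\Big)\sigma^2+o(\sigma^2).$$

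Choose $\eta$ so small that the coefficient in parentheses is below $\frac r2\mathcal V$. By Theorem 1, $V(w,a^\circ)$ then exceeds $\mathrm{val}(\mathrm P)$ by a positive multiple of $\sigma^2$, a contradiction. □
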